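# Optimal strategic ranking: three tiers, up to a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In strategic ranking, a school commits to an admission probability for each rank, and applicants compete for ranks through costly effort. Randomization can raise the scores of the admitted class, but the optimal policy has been unknown. We show that when the cost of a score has constant elasticity $k$, the answer is governed by the number $H_k=(2k/(k-1))^{1/k}$. If skills differ by a factor of at most $H_k$, then for every skill distribution and capacity, an optimal policy has three tiers: reject, lottery, admit. For any larger factor there is a population for which every additional level strictly helps. With quadratic costs the threshold is exactly two. Without any bound on skills, $K$ levels improve on three tiers by a factor of at most $(K-1)^{1-1/k}$, and this is tight. For general convex costs, finding the optimal policy is NP-hard but admits a fully polynomial-time approximation scheme.

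## 1 INTRODUCTION

A selective institution affects the quality of its applicants through the way it selects them. If it admits the top fifth with certainty, an outstanding applicant need only outscore the marginal one. Making admission uncertain near the cutoff gives her a reason to do more, but also gives seats to weaker applicants. How should the institution balance these effects?

Liu, Garg and Borgs (2022) introduced *strategic ranking* to study such questions. They showed that deterministic admission maximizes the school's utility among two-level policies, and that a third level can do better. They left open the problem of finding optimal $K$-level policies. It was therefore unknown whether their example marks the end of the gains from randomization or the beginning.

The obstacle is the school's objective. It multiplies each admission probability by a score, and that score depends on the rewards at all lower ranks. The objective is neither convex nor concave in the policy. Our contributions are as follows.

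**First** (Theorem 3.1), we find the exact range of skill heterogeneity in which a single lottery band is always optimal. Within this range, optimizing over all policies reduces to choosing two cutoffs, with no regularity assumption on skills. Immediately outside it, no bound on the number of levels is possible.

**Second** (Theorems 3.5 and 3.6), we treat arbitrary populations. We bound the value of additional levels tightly, and we settle the complexity of finding the school's optimal $K$-level policy.

**Third** (Section 4), we show that a few levels still suffice when the designer also values access for a disadvantaged group.

### 1.1 Related work

**Strategic classification and ranking.** Our model and its equilibrium are those of Liu et al. (2022), who add competition to strategic classification (Hardt et al., 2016). Braverman and Garg (2020) study randomized classifiers. Li and Qiu (2026) show that randomizing near the cutoff benefits a planner who values applicants' utility and regards effort as waste. Our school values the scores that effort produces.

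**Economics: contest design.** Olszewski and Siegel (2020) and Zhang (2024) maximize the total performance of winners and losers. Three papers have objectives closer to ours.

- Chawla, Hartline and Sivan (2012) maximize the best submission under linear costs. Our boundary case $k=1$ is a continuum counterpart of their result, and uses their observation that the value of the top scores is linear in the allocation.
- Golrezaei, Hajiaghayi and Shin (2026) allow power costs and weight quality by the probability of selection. They obtain a structure theorem and an approximation scheme for identical contestants.
- Valvassori Bolgè (2026) shows that two steps suffice in a large contest with identical agents, and that $n+1$ steps suffice with $n$ types.

We allow strictly convex costs together with a continuum of types. The usual reduction to extreme points (Kleiner et al., 2021) does not apply, because our objective is not convex.

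**Fairness in admissions.** Chan and Eyster (2003) derive two-step randomized rules for a group-blind college that values diversity. Their scores are exogenous.

## 2 MODEL AND EQUILIBRIUM

### 2.1 Model

**Applicants.** A unit mass of applicants has pre-effort ranks $\theta$ uniform on $[0,1]$. Skill is $f(\theta)\ge0$, where $f$ is continuous and strictly increasing. Effort $e$ produces the score $g(e)f(\theta)$ and costs $p(e)$. Both $g$ and $p$ are continuous and strictly increasing, $g$ is concave, and $p$ is strictly convex. As in the welfare analysis of Liu et al., $g(0)=p(0)=0$. Each applicant maximizes admission probability minus cost.

The functions $g$ and $p$ matter only through the concave *technology* $G=g\circ p^{-1}$ and its convex inverse $C$. The technology is *isoelastic* if $C(x)=x^k$. For instance, $g(e)=e^\alpha$ and $p(e)=e^r$ give $k=r/\alpha>1$. We also include the limiting case $k=1$.

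**Ranking designer (school).** A *$K$-level policy* $\lambda$ has levels $0\le\ell_0\le\dots\le\ell_{K-1}\le1$ and cut-points $0=c_0\le c_1\le\dots\le c_K=1$. It admits post-effort ranks in $[c_i,c_{i+1})$ with probability $\ell_i$, and it fills the capacity: $\int_0^1\lambda=\rho\in(0,1)$. We call $w_i=\ell_i-\ell_{i-1}$ the *jump* at $c_i$.

**Definition 1 (Three-tier policy).** Take $c\le1-\rho\le d$ with $c<d$. The *three-tier policy* with these cutoffs rejects ranks below $c$, admits ranks above $d$, and admits the others with probability $\ell=(d-1+\rho)/(d-c)$.

This class contains non-randomized admissions ($c=1-\rho$) and the two-level policies of Liu et al. ($d=1$).

**Utility.** If $v(\theta)$ is the equilibrium score, the school's private utility is
$$\mathcal U=\int_0^1\lambda(\theta)v(\theta)\,d\theta .$$
Let $\mathrm{OPT}_K$ be its maximum over $K$-level policies and $\mathrm{TIER}$ its maximum over three-tier policies. Let $\mathrm{OPT}=\mathrm{OPT}_\infty=\sup_K\mathrm{OPT}_K$.

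### 2.2 Equilibria characterization

We use the rank preservation and second-price effort results of Liu et al. (2022). Up to null sets, the equilibrium is unique and each applicant stays in the band of her pre-effort rank. Everyone in band $i$ obtains the score $v_i$, where
$$v_0=0,\qquad v_i=f(c_i)\,G\big(w_i+C(v_{i-1}/f(c_i))\big).\tag{1}$$
We extend (1) by continuity to policies with empty bands. For example, $c_1=0$ represents the limit of placing a vanishing fraction of applicants in the bottom band. This changes no supremum, and it makes the maxima above exist by compactness.

Since $v$ is non-decreasing, $\lambda\le1$ and $\int\lambda=\rho$,
$$\mathcal U\le\int_{1-\rho}^1v(\theta)\,d\theta .\tag{2}$$
Equality holds for three-tier policies, because all applicants in the lottery band have the same score.

For isoelastic technologies, write
$$a=1/k,\qquad \gamma=(1-a)/2,\qquad t=f^k .$$
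Then (1) gives $v_i^k=\sum_{j\le i}t(c_j)w_j$. Associate with a policy the measure $\mu$ that has mass $\ell_0$ at $0$, mass $w_i$ at $c_i$, and mass $1-\ell_{K-1}$ at $1$. This is a finitely supported probability measure with mean $1-\rho$. We call all such measures *feasible*, and define
$$\lambda(\theta)=\mu[0,\theta],\qquad P(\theta)=\int_{[0,\theta]}t\,d\mu,\qquad U(\mu)=\int_0^1\lambda P^a .\tag{3}$$
Thus $U(\mu)$ is the utility of the policy after $\ell_0$ is turned into a jump at $0$, which can only raise scores. Hence $\mathrm{OPT}=\sup_\mu U(\mu)$.

Three-tier policies correspond to the feasible measures with at most two atoms. Their utility is
$$(d-1+\rho)\big(\ell\,t(c)\big)^a+(1-d)\big(\ell\,t(c)+(1-\ell)\,t(d)\big)^a .\tag{4}$$

## 3 WELFARE ANALYSIS

**The optimal policy.** For $k>1$, let
$$H_k=\Big(\frac{2k}{k-1}\Big)^{1/k},\qquad\text{so that } H_k^k=1/\gamma .$$
For example, $H_{1.5}\approx3.30$, $H_2=2$ and $H_4\approx1.28$. All proofs are in the appendices.

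**Theorem 3.1 (Sharp threshold for three tiers).** *Let the technology be isoelastic, and fix any capacity $\rho\in(0,1)$.*

*(a) If $k=1$, or if $k>1$ and $f(1)\le H_kf(0)$, then $\mathrm{OPT}=\mathrm{TIER}$. An optimal policy is found by maximizing (4).*

*(b) If $k>1$ and $H>H_k$, there is a continuously differentiable $f$ with $f(1)<Hf(0)$ for which*
$$\mathrm{OPT}_3<\mathrm{OPT}_4<\mathrm{OPT}_5<\cdots .$$

The threshold comes from a local calculation. Along a jump at a cut-point where $f^k=t$, the pair $(\lambda,P)$ moves in the direction $(1,t)$, and
$$\frac{d^2}{ds^2}\Big[(\lambda+s)(P+ts)^a\Big]_{s=0}=2atP^{a-2}\,(P-\gamma t\lambda).\tag{5}$$
The positive term appears because a higher reward raises both the score and the chance that the school enrolls it. The negative term comes from diminishing returns to effort. Where the negative term dominates, a jump is worth splitting, and this yields (b).

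Part (a) needs more than (5). A change at low ranks shifts the scores of all higher bands, and this effect is concave. We overcome it by a global comparison with policies that merge the two lowest lottery bands. The comparison applies to every population.

**Proposition 3.2 (Extra levels require a wide skill range).** *Let $k>1$ and let $f$ be arbitrary. Suppose $\mu$ maximizes $U$ among feasible measures with at most $N$ atoms, and has at least three atoms. Then its three lowest atoms $c_1<c_2<c_3$ satisfy $f(c_3)>H_kf(c_1)$.*

For a selective school, it is nearly enough that the *contenders* have comparable skills.

**Corollary 3.3.** *Let $k>1$ and $1<M\le1/\rho$. If $f(1)\le H_kf(1-M\rho)$, then $\mathrm{TIER}\ge(1-1/M)^{1+1/k}\,\mathrm{OPT}$.*

**When no lottery is needed.** The next criterion involves only the top $\rho$ of the population.

**Proposition 3.4 (Non-randomized admissions).** *Let the technology be isoelastic. Non-randomized admissions is optimal among all policies if*
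$$(1-c)f(c)^k\le\rho f(1-\rho)^k\quad\text{for all }c\ge1-\rho .$$
*If this condition fails, a three-tier policy does strictly better for some skill function that agrees with $f$ on $[1-\rho,1]$.*

The running example of Liu et al. has $f(\theta)=2\theta$, $k=4$ and $\rho=0.2$. It satisfies the condition, so no number of levels helps the school there.

**The value of more levels.** Let $\Gamma_K=\sup_f\mathrm{OPT}_K/\mathrm{TIER}$, with the technology and capacity fixed.

**Theorem 3.5.** *Let $n=K-1\ge1$.*

*(a) For an isoelastic technology,*
$$\tfrac{1+\rho}{2}\,n^{1-1/k}\le\Gamma_K\le n^{1-1/k}.$$
*In particular, the worst case over all capacities is exactly $(K-1)^{1-1/k}$.*

*(b) For any technology, with $Q=nG(1/n)/G(1-\rho)$,*
$$\tfrac{1-\rho^2}{2}\,Q\le\Gamma_K\le1+Q .$$

So at any fixed capacity, three tiers guarantee a constant fraction of $\mathrm{OPT}$ for all populations if and only if $G'(0)<\infty$.

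**Computing the optimal policy.** The following result covers general technologies.

**Theorem 3.6.** *(a) For any $K\in\{2,3,\dots,\infty\}$ and $\varepsilon\in(0,1)$, one can find a policy with at most $K$ levels and utility at least $(1-\varepsilon)\mathrm{OPT}_K$. The number of arithmetic operations and evaluations of $f,G,C$ is polynomial in $1/\varepsilon$ and $\log\frac{f(1)}{\rho(1-\rho)f(1-\rho)}$.*

*(b) Deciding whether $\mathrm{OPT}_K$ exceeds a given rational is NP-hard, both when $K$ is part of the input and when $K=\infty$. This holds for piecewise linear $f$ and $g$, quadratic $p$, and a capacity $\rho$, all given by rational data.*

## 4 ENVIRONMENT DIFFERENCES

Liu et al. also consider two groups whose scores are multiplied by different environment factors. They reduce this setting to the base model by taking $f$ to be the quantile function of environment-scaled skill, which we assume is continuous. *Access* is the admission probability of the disadvantaged group. It has the form $\mathcal A=\int\varphi\lambda$ for a fixed bounded function $\varphi$.

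**Proposition 4.1.** *Let the technology be isoelastic.*

*(a) If $k>1$ and $f(1)\le H_kf(0)$, then for every weight $\xi$, the objective $\mathcal U+\xi\mathcal A$ is maximized by a policy with at most five levels.*

*(b) If $k=1$, any policy can be replaced by a random choice, announced before effort, among policies with at most three levels. Every applicant keeps the same expected admission probability, score and welfare, and the school's expected utility does not fall.*

When $k=1$, three levels therefore maximize every nonnegative combination of school utility, societal utility, applicant welfare and access.

## 5 DISCUSSION

Theorem 3.1 gives conditions under which the familiar partial lottery is the best that a self-interested school can do. It also eases a concern about commitment raised by Liu et al. In equilibrium, a three-tier policy never passes over a higher score for a lower one. The school has no reason to abandon it after seeing the scores, and needs commitment only off the equilibrium path.

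The exact threshold is proved for isoelastic technologies. For other technologies we obtain approximation bounds and an algorithm, but no description of the exact optimum. We do not know whether five levels are necessary in Proposition 4.1, and we have not treated noisy or multi-dimensional scores.

## A Proofs for Section 3: the threshold

### A.1 Proof of Proposition 3.2

Write $t_i=t(c_i)$ and $\kappa=1-\gamma=(1+a)/2$. Suppose for contradiction that $t_3\le t_1/\gamma$. Then $t_1>0$.

Let $\ell<x$ be the levels on $[c_1,c_2)$ and $[c_2,c_3)$. Rescaling $t$, the levels, or the lengths multiplies $U$ by a positive constant. We choose units in which $t_1=1$, the two bands have lengths $m$ and $1$, and $P=1$ on the second band. Thus $\ell+t_2(x-\ell)=1$, and so $x<1$.

Let $b=(m\ell+x)/(m+1)\in(\ell,x)$ be the average level on the two bands. Define
$$\mathcal L(y)=k(1-y^a),\qquad D(y)=(k+1)y^a,\qquad Z(y)=y+t_3(x-y)-1,$$
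$$\beta=b^a,\qquad L=\mathcal L(b),\qquad \sigma=1-b/x,\qquad \omega=\int_{\theta\ge c_3}\lambda P^{a-1}.$$
Note that $\mathcal L(y)\le\ln(1/y)$.

**Step 1: a first-order condition.** Raise $x$ by $\epsilon$ and lower $\ell$ by $\epsilon/m$. This is feasible for small $\epsilon$ of either sign. On the second band, $P$ changes by $T\epsilon$, where
$$T=t_2+\frac{t_2-1}{m}=\frac{1-b}{x-b}.$$
Above $c_3$ it changes by $(T-t_3)\epsilon$. Optimality gives $k-D(\ell)+xT=\omega(t_3-T)$. Multiplying by $x-b$,
$$\omega Z(b)=x\big[\sigma(k-D(\ell))+1-b\big].\tag{6}$$
The right side is positive, since $k-D(\ell)>-1$ and $0<\sigma<1-b$. Hence $Z(b)>0$.

**Step 2: merging the two bands.** Take any $y\ge b$ with $Z(y)>0$. Then $y<x$, because $Z$ is decreasing and $Z(x)<0$. Replace the two bands by one band of level $y$ and length $(m+1)b/y$, ending at $c_3$. This preserves capacity and removes an atom.

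The new band starts at or above $c_1$. So $P\ge y$ on it, and $P$ rises by at least $Z(y)$ above $c_3$. For $P\ge1$ and $z\ge0$, the inequalities of Jensen and Bernoulli give
$$k\big[(P+z)^a-P^a\big]=\int_0^z(P+s)^{-2\gamma}ds\ge z(P+z/2)^{-2\gamma}\ge\frac{P^{a-1}z}{1+\gamma z}.$$
The change $\Delta$ in utility therefore satisfies
$$k\Delta\ge\frac{\omega Z(y)}{1+\gamma Z(y)}-x\mathcal L(y)+km\ell(y^a-\ell^a).$$

Let $\bar D$ be the average of $D$ over $[\ell,b]$. Since $m(b-\ell)=x-b$,
$$km\ell(y^a-\ell^a)\ge km\ell(b^a-\ell^a)=(x-b)(\bar D-k\beta).$$
Substituting (6), we obtain
$$\frac{k\Delta}{x}\ge\Lambda(\sigma L+1-b)-\mathcal L(y)+\sigma S,\tag{7}$$
where
$$\Lambda=\frac{Z(y)}{(1+\gamma Z(y))Z(b)}\in(0,1),\qquad S=\bar D-\Lambda D(\ell)-(1-\Lambda)k\beta .$$

We have $S\ge0$, since $\bar D\ge D(\ell)$ and $\bar D\ge k\beta$. Strict concavity of $D$ also gives $\bar D>\frac12(D(\ell)+D(b))$. As $D(b)-k\beta=\beta$, it follows that
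$$S>(1-\Lambda)\beta\quad\text{whenever }\Lambda\ge\tfrac12.\tag{8}$$
It remains to choose $y$ so that $\Delta>0$.

**Step 3: using the bound on skills.** Put $\zeta=\gamma Z(b)$, and define $h>b$ by $\zeta=\kappa(h-b)$. The assumption $\gamma t_3\le1$ gives $\zeta\le x-b-\gamma(1-b)$ and $\gamma(t_3-1)\le\kappa$. Hence
$$x\ge\gamma+\kappa h,\qquad \gamma Z(y)\ge\kappa(h-y)\ \text{ for }y\ge b.\tag{9}$$
In particular, $h<x<1$.

**Step 4: the case $h(L+1)\ge2$.** Take $y=h/2$. We have $y\ge b$, because
$$\ln(1/b)\ge L\ge2/h-1\ge\ln(2/h).$$
By (9), $Z(y)>0$ and $\Lambda\ge y/[(1+\kappa y)(h-b)]$. Both $\sigma$ and $1-b$ are at least $(h-b)/h$. Therefore
$$\Lambda(\sigma L+1-b)\ge\frac{L+1}{2(1+\kappa y)}\ge\frac1{2y(1+\kappa y)}.$$

On the other hand, $y\mathcal L(y)\le y\ln(1/y)\le1/\mathrm e$. Maximizing over $y$ also gives
$$2\kappa y\mathcal L(y)=(k+1)y(1-y^a)\le\Big(\frac k{k+1}\Big)^k\le\frac12 .$$
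Since $y<1/2$, we get $2y(1+\kappa y)\mathcal L(y)\le2/\mathrm e+1/4<1$. By (7), $\Delta>0$.

**Step 5: the case $h(L+1)<2$.** Take $y=b$, so that $\Lambda=1/(1+\zeta)>1/2$. Put $x_0=\gamma+\kappa b$, which lies in $[b,(1+b)/2]$. By (9), $x\ge x_0+\zeta$. So (7) and (8) give
$$(1+\zeta)\frac{k\Delta}{x}>\Psi:=1-b-(1+\zeta)L+\Big(1-\frac b{x_0+\zeta}\Big)(L+\zeta\beta).$$

Fix $b$, and regard $\Psi$ as a function of $h$ through $\zeta=\kappa(h-b)$. We show that $\Psi\ge0$ for $b\le h\le\min\{1,2/(L+1)\}$. Rearranging,
$$\Psi=1-b-b\beta+\zeta(\beta-L)-\frac{b(L-x_0\beta)}{x_0+\zeta}.$$
If $L\ge x_0\beta$, this is concave in $\zeta$. Otherwise its derivative in $\zeta$ is at least $\beta-L-(\beta-L/x_0)\ge0$. In both cases it suffices to check the endpoints.

For this we use $E(s)=(\kappa+\gamma s)\mathcal L(s)-(1-s)$. It satisfies $E(1)=E'(1)=0$ and $E''(s)=2\gamma\kappa s^{a-2}(1-s)$. Since $(s-b)(1-s)/s\le(1-\sqrt b)^2$,
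$$E(b)=2\gamma\kappa\int_b^1\frac{(s-b)(1-s)}{s}\,s^{a-1}ds\le2\gamma\kappa(1-\sqrt b)^2L.\tag{10}$$

*Endpoint $h=b$.* Here $\Psi=\gamma\kappa(1-b)^2L/x_0-E(b)$. This is nonnegative by (10), because $2x_0\le(1+\sqrt b)^2$.

*Endpoint $h=1$, when $L\le1$.* Here $\Psi=\kappa(1-b)^2\beta-E(b)$. This is nonnegative by (10), because $\beta=1-aL\ge2\gamma L$.

*Endpoint $h=2/(L+1)$, when $L>1$.* Put $\nu=b/h$. Since $2\kappa L=L+1-\beta$, we have $\zeta L=(1-\beta h/2)(1-\nu)$. Using $x_0+\zeta\ge h$ and then $2\kappa\ge1$,
$$(L+1)\Psi\ge(1-\nu)\beta-\nu(L^2+1)+2\kappa(1-\nu)^2\beta\ge2\beta-\nu(L^2+1+3\beta).$$
So we need $\frac{L+1}2\cdot\frac{L^2+1+3\beta}2\le\beta/b$. The inequality $\ln(1/\beta)\ge2(1-\beta)/(1+\beta)$ gives
$$\ln(\beta/b)=(k-1)\ln(1/\beta)\ge\frac{2(L-1+\beta)}{1+\beta}.$$
It thus suffices to prove, for all $L\ge1$ and $\beta\in[0,1]$,
$$\ln\frac{L+1}2+\ln\frac{L^2+1+3\beta}2\le\frac{2(L-1+\beta)}{1+\beta}.$$
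At $L=1$ this holds because $z=2\beta/(1+\beta)$ satisfies $z+z^2/2\ge3\beta/2$. For $L\ge1$, the derivative of the left side in $L$ is at most
$$\frac12+\frac1{\sqrt{1+3\beta}}\le\frac12+\frac1{1+\beta}\le\frac2{1+\beta},$$
which is the derivative of the right side.

Hence $\Delta>0$ in both cases, contradicting the optimality of $\mu$. ∎

### A.2 Proof of Proposition 3.4

By Jensen's inequality, Fubini's theorem and $\int_c^1\lambda\le\min\{1-c,\rho\}$,
$$U(\mu)\le\rho^{1-a}\Big(\int_0^1\lambda P\Big)^a\le\rho^{1-a}\Big(\int t(c)\min\{1-c,\rho\}\,d\mu(c)\Big)^a.\tag{11}$$
Under the stated condition, the last integrand is at most $\rho\,t(1-\rho)$. So $U\le\rho f(1-\rho)$, which non-randomized admissions attains.

Now normalize $t(1-\rho)=1$, and suppose $(1-d)t(d)>\rho$ for some $d>1-\rho$. Set $t=1$ on $[0,1-\rho]$. With $\ell=1-w$ and $w$ small, (4) equals
$$\rho+aw\big[(1-d)t(d)-\rho\big]+O(w^2),\tag{12}$$
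which exceeds $\rho$. The strict inequality survives a small perturbation of $t$ below $1-\rho$ that makes it strictly increasing. ∎

### A.3 Proof of Theorem 3.1

**(a)** Let $k>1$. For each $N$, compactness gives a maximizer of $U$ among feasible measures with at most $N$ atoms. By Proposition 3.2 it has at most two atoms. The case $k=1$ follows from the upper bound in Theorem 3.5(a), which is proved independently in Appendix B.

**(b)** Choose $\tau\in(1/\gamma,H^k)$ and put $d=1-\rho/\tau$. Take a continuously differentiable function $t_0$ such that:

- $t_0=1$ on $[0,1-\rho]$, and $t_0'>0$ on $(1-\rho,1]$;
- $t_0(1)<H^k$;
- $(1-c)t_0(c)\le\rho$ for $c\ge1-\rho$, with equality at $d$.

For $t_0$, (11) gives $U\le\rho$. Equality forces $\mu(\{1\})=0$, and it forces $P=1$ almost everywhere on $\{\lambda>0\}$. Then $\int t_0\,d\mu=1$, so $\mu$ is supported on $[0,1-\rho]$ and must be the point mass at $1-\rho$. This argument applies to all probability measures with mean $1-\rho$, finitely supported or not.

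Let $J\subset(1-\rho,1)$ be a closed interval around $d$ on which $\gamma t_0>1$. Let $\chi\ge0$ be smooth and supported in $J$, with $\chi(d)=1$. Set
$$t(\theta)=t_0(\theta)+\delta\chi(\theta)+\delta^3\theta .$$
For small $\delta>0$, the function $f=t^a$ is strictly increasing and $f(1)<Hf(0)$. We establish three facts, for all $\delta$ below a bound that does not depend on $K$.

*For $K\ge3$, an optimal $K$-level policy has a jump in $J$.* By (11), a policy without one has utility at most $\rho+O(\delta^3)$. By (12), with $w$ a small multiple of $\delta$, some three-tier policy has utility at least $\rho+\Omega(\delta^2)$.

*Expression (5) is negative along that jump.* The functional $U$ is jointly continuous under weak convergence of $\mu$ and uniform convergence of $t$, by bounded convergence. By compactness and the uniqueness shown above, all measures with $U\ge\rho$ approach the point mass at $1-\rho$ as $\delta\to0$. So $\lambda(c^-)\to1$ uniformly for $c\in J$, and $\int t\,d\mu\to1$. For small $\delta$ we get $\gamma t(c)\lambda(c^-)>\int t\,d\mu\ge v(c)^k$ on $J$, which proves the claim.

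*Splitting the jump helps.* Let the jump have size $w$ at $c\in J$. By the previous fact,
$$W(s)=(\lambda(c^-)+s)\big(v(c^-)^k+t(c)s\big)^a$$
is strictly concave on $[0,w]$. Replace the jump by two jumps of size $w/2$ at $c\pm\epsilon$. Capacity is preserved. Since $t$ is differentiable, scores above $c+\epsilon$ change by $o(\epsilon)$. Utility therefore changes by
$$\epsilon\big[2W(w/2)-W(0)-W(w)\big]+o(\epsilon),$$
which is positive for small $\epsilon$. Hence $\mathrm{OPT}_{K+1}>\mathrm{OPT}_K$. ∎

### A.4 Proof of Corollary 3.3

Let $c^*=1-M\rho$, let $\mu$ be feasible, and let $s=\int_0^{c^*}\lambda$. Delete the atoms below $c^*$ and multiply the others by $1-1/M$. Restore capacity with an atom at $c^*$. Its mass is at least $\mu[0,c^*)+s/(M\rho)$ and at most $1/M$. Put the remaining probability at $1$.

On $[c^*,1)$, the new measure has $\lambda'\ge(1-1/M)\lambda+s/(M\rho)$ and $P'\ge(1-1/M)P$. Moreover, $P'$ there is at least every value that $P$ took below $c^*$. Its utility is thus at least $(1-1/M)^{1+a}U(\mu)$. Now apply Theorem 3.1(a) to the population $[c^*,1]$. ∎

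## B Proofs for Section 3: arbitrary populations

### B.1 Two lemmas

Write $F(v,s,w)=sG(w+C(v/s))$ for the map in (1).

**Lemma B.1.** *The map $F$ is non-decreasing in each argument, and $F-v$ is nonnegative and non-increasing in $v$. For $r\in[0,1]$, $F(rv,s,rw)\ge rF(v,s,w)$. Consecutive jumps of total size $w$ at skills at most $s$ raise the score by at most $sG(w)$.*

*Proof.* The value $v'=F(v,s,w)$ solves $\int_v^{v'}s^{-1}C'(z/s)\,dz=w$. The integrand is non-decreasing in $z$ and non-increasing in $s$, which gives the first two assertions. For the last, raise all the skills to $s$. The jumps then combine into one, and $F(v,s,w)-v\le F(0,s,w)=sG(w)$. ∎

Given $1\le R_1\le\dots\le R_n$, define
$$\Phi(w)=\sum_{i=1}^nR_i\Big(1-\sum_{j>i}w_j\Big)G(w_i).$$

**Lemma B.2 (Separated populations).** *Let $0<\delta<\min\{\rho,1-\rho\}$ and $\eta=5\delta G(1)\sum_iR_i/(1-\rho)$. There is a piecewise linear skill function with the following properties.*

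*(i) For each $w\ge0$ with $\sum_iw_i=1-\rho$, some $(n+1)$-level policy has $\mathcal U\ge\Phi(w)-\eta$.*

*(ii) Every policy has $\mathcal U\le\Phi(w)+\eta$ for some $w\ge0$ with $\sum_iw_i\le1-\rho$. For a three-tier policy, this $w$ has at most one nonzero entry.*

*Proof.* Let $I_i=[1-\delta^i,1-\delta^{i+1})$ for $i<n$, and $I_n=[1-\delta^n,1]$. Let $s_i=R_i\delta^{-i}$ and $d_i=1-(1-\delta)\delta^i\in I_i$, with $d_{n+1}=1$. Define $f$ by linear interpolation between $f(0)=0$, $f(1-\delta)=\delta$, $f(d_i)=s_i$, and the value $(1+\delta)s_i$ at the right end of $I_i$.

(i) Put the jump $w_i$ at $d_i$. Capacity determines $\ell_0\in[\rho-\delta,\rho]$. The band $[d_i,d_{i+1})$ has length at least $(1-\delta)^2\delta^i$, level at least $1-\sum_{j>i}w_j-\delta$, and score at least $s_iG(w_i)$. Summing gives the claim.

(ii) Let $w_i$ be the total jump in $I_i$. Capacity forces $\lambda\ge\rho-\delta$ just below $1-\delta$, so $\sum_iw_i\le1-\rho+\delta$. On $I_i$ we have $\lambda\le1-\sum_{j>i}w_j$ and, by Lemma B.1,
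$$v\le f(1-\delta^i)G(1)+(1+\delta)s_iG(w_i).$$
Also $|I_i|\le\delta^i$ and $\delta^if(1-\delta^i)\le2\delta R_i$, while $v\le\delta G(1)$ below $1-\delta$. Thus $\mathcal U\le\Phi(w)+4\delta G(1)\sum_iR_i$.

By concavity of $G$, scaling $w$ down to total at most $1-\rho$ loses at most a fraction $\delta/(1-\rho)$ of $\Phi$. Finally, a three-tier policy has at most one cut-point above $1-\rho$. ∎

### B.2 Proof of Theorem 3.5

*Upper bound in (a).* A finite measure with mean $1-\rho$ and at most $K$ atoms is a sum of at most $K-1$ measures, each with that mean and at most two atoms. To see this, set aside any atom at $1-\rho$. Then repeatedly pair an atom below $1-\rho$ with one above it, removing mass in the proportion that gives mean $1-\rho$. Each step exhausts an atom, and the last step exhausts two.

Given a $K$-level policy, first pair the masses $\ell_0$ at $0$ and $1-\ell_{K-1}$ at $1$. This piece contains none of the policy's jumps, and removing it leaves at most $K$ atoms. Write the remainder as $\sum_{j\le n}\pi_j\mu_j$, where each $\mu_j$ is three-tier and $\sum_j\pi_j\le1$. Then
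$$v\le\Big(\sum_j\pi_jP_j\Big)^a\le\sum_j\pi_j^aP_j^a .$$
By (2), which is an equality for each $\mu_j$,
$$\mathcal U\le\sum_j\pi_j^aU(\mu_j)\le n^{1-a}\,\mathrm{TIER}.$$

*Upper bound in (b).* By (2) and Lemma B.1,
$$\mathcal U\le\rho f(1-\rho)G(1)+\sum_{c_i>1-\rho}(1-c_i)f(c_i)G(w_i).$$
The first term is the utility of non-randomized admissions. The three-tier policy with cutoffs $0$ and $c_i$ has a jump $(1-\rho)/c_i\ge1-\rho$ at $c_i$. So $(1-c_i)f(c_i)\le\mathrm{TIER}/G(1-\rho)$. Finally, $\sum_iG(w_i)\le nG(1/n)$ by concavity.

*Lower bounds.* Apply Lemma B.2 with $R_i=1$ and $w_i=(1-\rho)/n$, and let $\delta\to0$. The factors $1-\sum_{j>i}w_j$ average at least $(1+\rho)/2$, so
$$\Gamma_K\ge\frac{1+\rho}2\cdot\frac{n\,G((1-\rho)/n)}{G(1-\rho)}.$$
This is the bound in (a). For (b), use $G((1-\rho)/n)\ge(1-\rho)G(1/n)$. ∎

### B.3 Proof of Theorem 3.6

**(a)** It suffices to achieve a factor $1-O(\varepsilon)$ for small $\varepsilon$. A *plan* consists of a base level $\ell_0\ge0$ and at most $K-1$ jumps, with no constraint on capacity or on the top level. Its scores are defined by (1). Let
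$$A=\ell_0+\sum_iw_i(1-c_i),\qquad B=\sum_iw_ic_i .$$
The capacity used is $A$ and the top level is $A+B$. So a plan with $A\le\rho$ and $B\le1-\rho$ becomes a policy on raising $\ell_0$, with no loss of utility. By Lemma B.1, scaling a plan by $r\le1$ retains a fraction $r^2$ of its utility. It therefore suffices to meet these two constraints up to factors $1+O(\varepsilon)$.

*Discretization.* Let $\tau=\varepsilon\rho(1-\rho)f(1-\rho)/f(1)$. The grid consists of the points $\tau(1+\varepsilon)^j$ and $1-\tau(1+\varepsilon)^j$, for integers $j\ge0$, that lie in $[\tau,1-\tau]$. It has $N=O(\varepsilon^{-1}\log(1/\tau))$ points. Modify an optimal policy, or a near-optimal one if $K=\infty$, as follows.

1. Delete the jumps above $1-\tau$. This loses at most $\tau f(1)G(1)\le\varepsilon\,\mathrm{OPT}_K$.
2. Move each cut-point up to the next grid point, merging jumps that coincide. No $v_i$ falls, and each $1-c_i$ falls by a factor of at most $1+\varepsilon$. Since $\mathcal U=\sum_i(1-c_i)(\ell_iv_i-\ell_{i-1}v_{i-1})$, utility falls by at most that factor. Each $c_i$ becomes at most $(1+\varepsilon)c_i+\tau$.
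3. Round $\ell_0$ and each positive jump up to the set $\mathcal M=\{(\tau/N)(1+\varepsilon)^j:j\ge0\}\cap(0,2]$. Utility does not fall.

The resulting plan meets both constraints up to factors $1+O(\varepsilon)$.

*Search.* We use dynamic programming with state trimming (see Woeginger, 2000). Let $u=\varepsilon f(1-\rho)G(1)$. Choose $\ell_0\in\mathcal M$, and then a jump in $\mathcal M\cup\{0\}$ at each grid point in turn. The state records the number of jumps used and five positive numbers: the current level, $v+u$, $A$, $B+\tau$, and the integral of $\lambda(v+u)$ up to the next grid point (or up to $1$ at the end).

Each number ranges over an interval whose endpoints have ratio polynomial in $N/\tau$. After each stage, keep one plan for each jump count and each box of side ratio $1+\varepsilon/N$. This keeps polynomially many plans.

Suppose two states agree within a factor $r$ in the first four numbers, and within $r^2$ in the fifth. Then the same holds after they make the same choice. For $v+u$, this is because $F$ is non-decreasing and 1-Lipschitz in $v$, with $F\ge v$. For the other numbers it is immediate. Hence some retained plan matches the discretized optimum within $1+O(\varepsilon)$ in all five numbers.

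The final value of the fifth number is $\mathcal U+uA$. For plans that nearly meet the constraints, $uA=O(\varepsilon)\mathrm{OPT}_K$. Return the best such plan, repaired as above.

**(b)** We reduce from PARTITION (Karp, 1972). Let $z_1,\dots,z_n$ be positive integers with even sum. Put $b_i=z_1+\dots+z_i$, with $b_0=0$, and let $X=\sum_ib_{i-1}+b_n/2$. A partition exists if and only if there are $x_i\in\{b_{i-1},b_i\}$ with $\sum_ix_i=X$.

Let $\hat g$ be piecewise linear with $\hat g(0)=0$, slope $2^{-i}$ on $[b_{i-1},b_i]$, and slope $2^{-n-1}$ beyond $b_n$. For a suitable constant $\beta_i$,
$$2^i\hat g(x)=x+\beta_i-\pi_i(x),$$
where $\pi_i$ vanishes on $[b_{i-1},b_i]$ and is at least half the distance to that interval elsewhere. Set
$$g(e)=\hat g(e/\epsilon),\qquad p(e)=e+\epsilon^2e^2,\qquad \rho=1-\epsilon X,$$
$$R_i=2^i(1+\epsilon r_i),\qquad r_i=\sum_{j<i}\beta_j-\frac{b_{i-1}+b_i}2 .$$

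Below, the constants in $O(\cdot)$ are independent of $\epsilon$ and have polynomially many bits. So a sufficiently small $\epsilon$ also has polynomially many bits. Take $f$ from Lemma B.2, with $\delta$ small enough that $\eta\le\epsilon^2$. The instance has polynomial size.

On $[0,1]$ we have $(1-\epsilon^2)g\le G\le g$. Write $w_i=\epsilon x_i$ and $s=X-\sum_ix_i\ge0$. Then
$$\Phi=\sum_i(1+\epsilon r_i)\Big(1-\epsilon\sum_{j>i}x_j\Big)\big(x_i+\beta_i-\pi_i(x_i)\big)+O(\epsilon^2).$$
Expand, using $2\sum_{i<j}x_ix_j=(X-s)^2-\sum_ix_i^2$. The choice of $r_i$ gives
$$\Phi=\Phi_0-(1+O(\epsilon))\Big(s+\sum_i\pi_i(x_i)\Big)+\frac\epsilon2\sum_i(x_i-b_{i-1})(x_i-b_i)+O(\epsilon^2),$$
where $\Phi_0$ is an explicit rational that does not depend on $x$.

If a partition exists, Lemma B.2(i) gives $\mathrm{OPT}_{n+1}\ge\Phi_0-O(\epsilon^2)$.

Otherwise, let $\Delta_i$ be the distance from $x_i$ to $\{b_{i-1},b_i\}$. Integrality gives $s+\sum_i\Delta_i\ge1$. If $x_i\in[b_{i-1},b_i]$, then $(x_i-b_{i-1})(x_i-b_i)\le-\Delta_i/2$. If not, this product is $O(\Delta_i)$, while $\pi_i(x_i)\ge\Delta_i/2$. Hence
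$$\Phi\le\Phi_0-\frac\epsilon4\Big(s+\sum_i\Delta_i\Big)+O(\epsilon^2),$$
and Lemma B.2(ii) gives $\mathrm{OPT}\le\Phi_0-\epsilon/4+O(\epsilon^2)$. The threshold $\Phi_0-\epsilon/8$ separates the two cases. ∎

## C Proofs for Section 4

**Proof of Proposition 4.1. (a)** Maximize $U+\xi\mathcal A$ over feasible measures with at most $N$ atoms. Suppose the maximizer has five consecutive atoms $c_1<\dots<c_5$.

Perturb the masses at $c_1,c_2,c_3$ in a nonzero direction that preserves their total and $\int t\,d\mu$. Only the two bands between these atoms change. On them, $(\lambda,P)$ moves along the directions $(1,t(c_1))$ and $(1,t(c_3))$. Since $P\ge t(0)\lambda\ge\gamma t(1)\lambda$, expression (5) is positive on the first band and nonnegative on the second.

The same holds for $c_3,c_4,c_5$, which affect two other bands. As $\mathcal A$ is linear, the objective is strictly convex on the plane spanned by the two perturbations. This plane contains a line that preserves capacity, contradicting optimality. So there are at most four atoms, and hence at most five levels.

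**(b)** Treat $\ell_0$ as a separate atom at $0$ with skill zero. Decompose $\mu$ as in Appendix B.2 into a convex combination of feasible measures with at most two atoms. Each is a policy with at most three levels for which (2) is an equality.

When $k=1$, the admission probability $\lambda$, the score $v$ and the welfare $\lambda-v/f$ are linear in $\mu$, so their expectations are unchanged. The right side of (2) is also linear in $\mu$. It equals the school's expected utility under the random choice, and it is at least the school's utility under the original policy. ∎
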